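# Minimax Predictive Risk When the Information Trace Is Finite or Divergent: Logistic Regression with Log-Concave Covariates under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Yano and Komaki (2014) constructed predictive densities with asymptotically constant Kullback–Leibler risk when the trace of the inverse data information times the target information has a finite maximum at a unique point. We ask how far this trace governs the minimax risk. The model is logistic regression with unrestricted intercept and slopes in a fixed dimension. The data covariates have a known log-concave density, and the target covariates have an arbitrary known distribution. We reduce the minimax problem, up to a Hellinger modulus, to a problem without data. When the covariate density ratio is bounded, we solve it with error $\mathrm O(1/N)$. If the ratio is also bounded away from zero, then the trace is finite, but every predictive density has maximum risk at least of order $(\log\log\log N)/N$. This order is attained, and so is $(\log N)/N$. When two or more Gaussian covariates are shifted in mean or inflated by a common scale factor, the trace diverges, and we find the minimax risk with its exact constant.

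## 1 Introduction

Let $(z_1,x_1),\dots,(z_N,x_N)$ be independent data. The covariate $z_i\in\mathbb R^k$ has distribution $P$, and the response $x_i\in\{0,1\}$ is a success ($x_i=1$) with probability
$$\eta_\theta(z_i)=\sigma(\alpha+\beta^\top z_i),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$
The parameter $\theta=(\alpha,\beta)\in\mathbb R^{k+1}$ is unknown. An independent target $(\tilde z,y)$ follows the same regression, but $\tilde z$ has distribution $Q$. Both $P$ and $Q$ are known. **Throughout, $P$ has a log-concave density $p$.**

A predictive density is specified by a success probability $\hat\eta(\tilde z)$ that may depend on the data in any measurable way. Write $D$ for the Kullback–Leibler divergence, and identify a Bernoulli distribution with its mean. We study the minimax risk
$$R_N=\inf_{\hat\eta}\sup_{\theta\in\mathbb R^{k+1}}\mathrm E_\theta\int D(\eta_\theta(z),\hat\eta(z))\,\mathrm dQ(z).$$

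Let $g^X(\theta)$ and $g^Y(\theta)$ be the Fisher information matrices of one datum and of the target, and put
$$T=\sup_\theta\operatorname{tr}\{g^X(\theta)^{-1}g^Y(\theta)\}\in(0,\infty].$$
At a fixed parameter, the risk of a regular procedure is asymptotically the trace divided by $2N$; see Shimodaira (2000) and Komaki (2015). For general models in which the trace has a unique maximum point, Yano and Komaki (2014) used priors depending on $N$ to flatten the risk to $T/(2N)+\text{const}\cdot N^{-3/2}+\mathrm O(N^{-2})$. Their motivation was minimaxity, and their application was logistic regression under covariate shift with one unknown slope. For a divergent trace, they suggested turning to other criteria.

This leaves two questions. Does a finite trace make the maximum risk $T/(2N)$ attainable? What is the minimax risk when the trace diverges? We address both in the above version of their application, which has random covariates and an unknown intercept.

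The nonasymptotic results that we know do not answer these questions. Ge et al. (2023) obtain upper and lower bounds proportional to the trace under covariate shift, but only for sample sizes beyond a threshold that depends on the parameter. Without shift, the bounds of order $1/N$ in Mourtada and Gaïffas (2022) and Chardon, Lerasle, and Mourtada (2024) involve the norm of the parameter, either in the bound or in the required sample size. Qian, Rakhlin, and Zhivotovskiy (2024) prove $R_N=\mathrm O(k\log N/N)$ for $Q=P$, with no restriction on the parameter or the design.

We show that a finite trace controls the risk from the samples that contain both responses. The other samples can dominate the maximum risk, and we evaluate their contribution. The first question has a negative answer for *every* log-concave $P$: if $\mathrm dQ/\mathrm dP$ is bounded above and away from zero, then $T<\infty$ but $NR_N\to\infty$. For the second question we give a reduction valid for every $Q$, and exact asymptotics for Gaussian shifts. For example, if $k\ge2$, $P=\mathrm N(0,I)$, and $Q=\mathrm N(\mu,I)$ with $\mu\ne0$, then
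$$R_N\sim\frac{k-1}{4e}\,\frac{\log\log N}{N}\exp\Big\{|\mu|\sqrt{2\log N}-\frac{|\mu|^2}2\Big\}.$$

The mechanism is as follows. If successes have probability $1/N$, then with probability about $1/e$ none is observed. The predictor must then spread its probability over all the regions where successes could lie, and it pays the logarithm of their number. The main work is to prove that a single success already locates the region, uniformly in $\theta$ and $P$.

Several ideas come from earlier work. Logarithmic losses caused by degenerate samples are known in Markov chain prediction (Falahatgar et al., 2016; Hao, Orlitsky, and Pichapati, 2018). The rare-success limit of binary regression was studied by Owen (2007) and Sei (2014). We use a Hellinger modulus as in Donoho and Liu (1991), and normalized envelopes as in Shtarkov (1987). Our geometric lemmas are in the spirit of the cap coverings of Bárány and Larman (1988) and the disagreement bounds of Balcan and Long (2013).

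## 2 Notations

We take $N\ge2$. The positive constants $c$ and $C$ may change from line to line, and they depend only on $k$ unless stated otherwise. We identify $\theta$ with the affine function $\theta(z)=\alpha+\beta^\top z$, and write
$$m=m(\theta)=\int\eta_\theta\,\mathrm dP,\qquad b=b(\theta)=\int\eta_\theta\,\mathrm dQ,\qquad\lambda=Nm(\theta).$$
The covariate distributions given a success are $P_\theta=\eta_\theta P/m$ and $Q_\theta=\eta_\theta Q/b$.

Define the function of $z$
$$H(\theta,\theta')=(\sqrt{\eta_\theta}-\sqrt{\eta_{\theta'}})^2+(\sqrt{1-\eta_\theta}-\sqrt{1-\eta_{\theta'}})^2,$$
and let $h_P^2$ and $h_Q^2$ be its integrals under $P$ and $Q$. The point $(\sqrt\sigma,\sqrt{1-\sigma})$ moves on a quarter circle with speed $\sqrt{\sigma'}/2$, and $|(\log\sigma')'|\le1$. Hence, pointwise,
$$H(\theta,\theta')\le2|\eta_\theta-\eta_{\theta'}|,\qquad c\,\sigma'(\theta)\min(\Delta^2,1)\le H(\theta,\theta+\Delta)\le\sigma'(\theta)\Delta^2e^{|\Delta|}.\tag{1}$$

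The Hellinger modulus is
$$\omega(\varepsilon)=\sup\{h_Q^2(\theta,\theta'):h_P^2(\theta,\theta')\le\varepsilon\},\qquad\omega_N=\omega(1/N).$$
Along a segment of parameters each $\eta_\theta(z)$ is monotone, so $h_P^2$ is superadditive. A segment with $h_P^2\le j\varepsilon$ can therefore be cut into at most $j$ pieces with $h_P^2\le\varepsilon$. This gives
$$\omega(j\varepsilon)\le j^2\omega(\varepsilon),\qquad j=1,2,\dots.\tag{2}$$
By comparing constant functions, and by comparing $\theta$ with $\theta-u$ as $u\to\infty$, we obtain
$$\omega_N\ge1/N,\qquad b(\theta)\le\omega(2m)\le C(1+\lambda)^2\omega_N.\tag{3}$$

The probability that all the data are failures and the target is a success is
$$v_N(\theta)=(1-m)^Nb.$$
We put $v_N^*=\sup_\theta v_N(\theta)$ and
$$R_N^0=\inf_F\sup_\theta v_N(\theta)\,D(Q_\theta,F).$$
The infimum is over probability measures on $\mathbb R^k$, and may be restricted to $F\ll Q$. Finally, let
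$$S_\varepsilon(z)=\sup\{\eta_\theta(z):m(\theta)\le\varepsilon\},\qquad M_N=N\int S_{1/N}\,\mathrm dP\in[1,N].$$
By raising the intercept, the supremum may be restricted to $m(\theta)=\varepsilon$.

## 3 Minimax risk when the covariate distributions are different

In this section, we first remove the data from the problem. We then identify the role of the trace, and solve the reduced problem for bounded density ratios.

**Theorem 3.1.** *For every log-concave $P$ and every $Q$,*
$$|R_N-R_N^0|\le C\omega_N\qquad\text{and}\qquad R_N\ge\omega_N/32.$$
*In particular, $R_N$ and $R_N^0+\omega_N$ agree up to factors depending only on $k$.*

*Proof.* First, we bound $R_N$ from above. On samples containing both responses, use the predictor of Lemma A5. It contributes at most $C\omega_N$ to the risk.

Given $F=fQ$, put $a=\omega_N(1+f)$. Predict $a/(1+a)$ after $N$ failures and $1/(1+a)$ after $N$ successes. Since $D(\eta,a/(1+a))\le\eta\log(\eta/a)+a$, the loss after $N$ failures is at most
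$$\min\{bD(Q_\theta,F)+b\log(b/\omega_N),\ \log N\}+2\omega_N.$$
By (3), this event contributes at most $v_N(\theta)D(Q_\theta,F)+C\omega_N$. If $m\ge1/2$, it has probability at most $2^{-N}$ and contributes at most $C\omega_N$. The contribution of $N$ successes at $\theta$ equals that of $N$ failures at $-\theta$. Thus $R_N\le R_N^0+C\omega_N$.

Second, take any predictor with finite maximum risk. Let $\hat\eta_{\mathbf z}$ be its prediction after failures at $\mathbf z=(z_1,\dots,z_N)$, and let $F_{\mathbf z}$ be the probability measure proportional to $\hat\eta_{\mathbf z}Q$. By the chain rule, conditioning on $y$, the loss is at least $bD(Q_\theta,F_{\mathbf z})$.

Put $\Lambda=\prod_i\{1-\eta_\theta(z_i)\}\le1$. With expectations under $P^N$, put $e_\theta=\mathrm E\Lambda=(1-m)^N$ and $\bar F=\mathrm EF_{\mathbf z}$. By convexity, the risk is at least
$$b\,\mathrm E[\Lambda D(Q_\theta,F_{\mathbf z})]\ge be_\theta D\big(Q_\theta,\mathrm E[\Lambda F_{\mathbf z}]/e_\theta\big)\ge v_N(\theta)D(Q_\theta,\bar F)-be_\theta\log(1/e_\theta).$$
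The subtracted term is at most $be^{-\lambda/2}\le C\omega_N$, and $\bar F$ does not depend on $\theta$. Thus $R_N\ge R_N^0-C\omega_N$.

Finally, suppose $h_P^2(\theta,\theta')\le1/N$. The minimum of the two sample densities has integral at least $\frac12(1-\frac1{2N})^{2N}\ge\frac18$. The divergence dominates the squared Hellinger distance, so the losses of any prediction at $\theta$ and $\theta'$ sum to at least $h_Q^2(\theta,\theta')/2$. Hence $R_N\ge\omega_N/32$. □

**Remark 3.1.** We record two upper bounds for later use. For a positive integrable function $a$, the choice $F\propto aQ$ gives
$$R_N^0\le\sup_\theta\,(1-m)^N\int\eta_\theta\log\frac{\eta_\theta}a\,\mathrm dQ+\int a\,\mathrm dQ.\tag{4}$$
Next, suppose that $M\ge1$, $B\ge1$, and
$$\int S_{j/N}\,\mathrm dQ\le e^{Bj}M\omega_N\qquad\text{for all integers }1\le j\le\sqrt N.\tag{5}$$
Take $a=\omega_N+M^{-1}\sum_{j\le\sqrt N}e^{-2Bj}S_{j/N}$. Then $\int a\,\mathrm dQ\le2\omega_N$ and $\log(\eta_\theta/a)\le\log M+2B(1+\lambda)$. For the latter, use the term $j=\lceil\lambda\rceil$ if it is present, and $a\ge1/N$ otherwise. By (3), (4), and Theorem 3.1,
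$$R_N\le v_N^*\log M+CB\omega_N.\tag{6}$$

**Theorem 3.2.** *For every log-concave $P$ and every $Q$,*
$$\frac T{k+1}\le\liminf_{N\to\infty}N\omega_N\le\sup_NN\omega_N\le CT,$$
*and*
$$R_N\le v_N^*\log M_N+C\omega_N\le\frac T{N}\Big(\frac{\log M_N}e+C\Big).$$

*Proof.* As $t\to0$, we have $h_P^2(\theta,\theta+t\Delta)/t^2\to\Delta^\top g^X\Delta/4$. By Fatou's lemma, $\liminf h_Q^2(\theta,\theta+t\Delta)/t^2\ge\Delta^\top g^Y\Delta/4$. Thus $\liminf N\omega_N$ is at least the largest eigenvalue of $(g^X)^{-1}g^Y$ at any $\theta$. This proves the first inequality.

Suppose $T<\infty$. Then $g^Y\preceq Tg^X$. Integrating the $(\alpha,\alpha)$-entries with respect to the intercept gives
$$b(\theta)\le Tm(\theta).\tag{7}$$
Let $h_P^2(\theta,\theta')\le\varepsilon$, and assume by symmetry that $m(\theta)\le1/2$. If $\varepsilon\le cm(\theta)$, Lemma A3(iii) gives $h_Q^2\le CT\varepsilon$. Otherwise both $m(\theta)$ and $m(\theta')$ are at most $C\varepsilon$, because their square roots differ by at most $h_P$. Then (1) and (7) give the same bound. Hence $N\omega_N\le CT$.

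For $N\ge4$, the risk bound follows from (6) and Lemma A6. For $N\le3$, it follows from $R_N\le\log2$. Finally, (7) gives $v_N^*\le T/(eN)$. □

For bounded density ratios, the reduced problem is solved by an analogue of Kraft's inequality with unequal costs. Put
$$K_N(r)=N\int\sup_\theta\big\{\eta_\theta(z)\,e^{-r/v_N(\theta)}\big\}\,\mathrm dP(z),\qquad r_N=\inf\{r>0:K_N(r)\le1\}.$$

**Theorem 3.3.** *If $P$ is log-concave and $\mathrm dQ/\mathrm dP\le W$, then $|R_N-r_N|\le CW/N$.*

*Proof.* Since $\omega_N\le W/N$, it suffices to compare $r_N$ with $R_N^0$. If $K_N(r)\le1$, apply (4) with $a=\sup_\theta\eta_\theta e^{-r/v_N(\theta)}$. This gives $R_N^0\le r+W/N$.

For the converse, we use the distance $\rho$ and the $t$-central points defined in the Appendix. By continuity, we may restrict to rational parameters. Let $\theta_1,\theta_2,\dots$ be a maximal $1$-separated family for $\rho$, and let $\mathcal V_i=\{\theta:\rho(\theta,\theta_i)\le1\}$. Let $t_i(z)$ be the least integer $t\ge1$ such that $z$ is $t$-central for some $\theta\in\mathcal V_i$ with $|\log Nm(\theta)|\le t$. Put $t_i(z)=\infty$ if there is none.

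By Lemmas A2(ii) and A1(ii), at most $e^{Ct}$ indices satisfy $t_i(z)\le t$. Each of them has $Nm(\theta_i)\le e^{t+1}$. So for a large constant $C_0$, the functions $\phi_i=e^{-C_0t_i}$ satisfy
$$\sum_iNm(\theta_i)\phi_i(z)\le1.\tag{8}$$
For $\theta\in\mathcal V_i$, Lemma A2(i) gives
$$v_N(\theta)\int t_i\,\mathrm dQ_\theta\le\frac WN\lambda e^{-\lambda}\int t_i\,\mathrm dP_\theta\le\frac WN\lambda e^{-\lambda}(C+|\log\lambda|)\le\frac{CW}N.$$

Now fix $F$ and put $r=\sup_\theta v_N(\theta)D(Q_\theta,F)$. Jensen's inequality gives $D(Q_\theta,F)\ge\int\log\phi_i\,\mathrm dQ_\theta-\log\int\phi_i\,\mathrm dF$. Therefore
$$\exp\Big\{-\frac{r+CW/N}{v_N(\theta)}\Big\}\le\int\phi_i\,\mathrm dF\qquad(\theta\in\mathcal V_i).$$
By Lemma A1(i) and (8),
$$K_N(r+CW/N)\le C\sum_iNm(\theta_i)\int\phi_i\,\mathrm dF\le C.$$
Since $v_N\le W/N$, a further increase of the argument by $CW/N$ brings $K_N$ below $1$. Hence $r_N\le R_N^0+CW/N$. □

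## 4 Lower bounds when the trace is finite

In this section, we show that the factor $\log M_N$ in Theorem 3.2 is necessary and that it always diverges. Note that $\mathrm dQ/\mathrm dP\le W$ implies $T\le(k+1)W$.

Let $d(z)$ be the infimum of the $P$-probabilities of the closed half-spaces containing $z$. Considering the set $\{\theta\ge\theta(z)\}$, we get
$$\eta_\theta(z)\le m(\theta)/d(z).\tag{9}$$
We also need a refinement of this bound.

**Lemma 4.1.** *Let $z,\xi\in\mathbb R^k$, and let $V=-V$ have volume $|V|>0$. Suppose that, for all $x\in V$,*
$$p(z+x)\ge\tfrac12p(z)e^{-\xi^\top x}\qquad\text{and}\qquad|\xi^\top x|\le\max\{1,\log(d(z)/\varepsilon)\}.$$
*Then $S_\varepsilon(z)p(z)\le C\varepsilon/|V|$.*

*Proof.* Let $m(\theta)\le\varepsilon$ and $A=\max\{-\theta(z),0\}$, so that $e^{-A}/2\le\eta_\theta(z)\le e^{-A}$. By (9), $|\xi^\top x|\le A+1$ on $V$. On at least half of $V$ we have $\beta^\top x\ge\xi^\top x$. There,
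$$\eta_\theta(z+x)\ge\sigma(-A+\xi^\top x)\ge\frac{e^{-A+\xi^\top x}}{1+e}.$$
Integration gives $\varepsilon\ge ce^{-A}p(z)|V|$. □

**Theorem 4.1.** *Let $P$ be log-concave and $N\ge16$.*

*(i) If $Q=P$, then $|NR_N-e^{-1}\log M_N|\le C$.*

*(ii) If $Q\ge w_0P$ for some $w_0>0$, then*
$$R_N\ge\frac{w_0}{eN}(\log\log\log N-C).$$

*(iii) If $k=1$ and $P=Q$ is the Laplace distribution, then $R_N=\dfrac{\log\log\log N}{eN}+\mathrm O(N^{-1})$.*

*Proof.* (i) Here $v_N^*\le1/(eN)$, so Theorem 3.2 gives the upper bound. Keeping only the parameters with $m=1/N$ gives $K_N(r)\ge M_Ne^{-r/v}$, where $Nv=(1-1/N)^N\ge(1-1/N)/e$. Theorem 3.3 and $M_N\le N$ give the lower bound.

(ii) The risk is linear and monotone in $Q$. By (i), it suffices to show that $M_N\ge(\log\log N)/(2e)$.

Let $Z\sim P$ and $\zeta(z)=-\log\Pr(Z^1>z^1)$, where the superscript denotes the first coordinate. Marginals and survival functions inherit log-concavity, so $\zeta$ is convex. Moreover, $\zeta(Z)$ is standard exponential.

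At a point $z$ with $\zeta(z)=s\in(1,\log N)$, take an affine function $l\le\zeta$ with $l(z)=s$, and put $\theta=(1-1/s)l-\log(Ns)$. Then
$$m(\theta)\le\frac{\mathrm Ee^{(1-1/s)\zeta(Z)}}{Ns}=\frac1N,\qquad\eta_\theta(z)\ge\frac{e^{s-1}}{2Ns}.$$
Hence $M_N\ge\int_1^{\log N}(2es)^{-1}\mathrm ds$, as required.

(iii) Here $p(z)=d(z)=e^{-|z|}/2$. Put $L=\log(N/2)$. For $0<z<L$, apply Lemma 4.1 with $\xi=1$ and $V=\{|x|\le\min(z,L-z)\}$. Together with (9), this gives
$$NS_{1/N}(z)p(z)\le\min\{1,\ C/\min(z,L-z)\}.$$
Negative $z$ are symmetric, and $NP(|z|>L)=2$. Thus $M_N\le C\log\log N$, and (i) and (ii) finish the proof. □

The loss can be much larger than in (iii). It can also depend on the shift only through the boundary of the design.

**Theorem 4.2.** *Let $k\ge2$, and let $P$ be uniform on the unit ball. Suppose that $w=\mathrm dQ/\mathrm dP$ is continuous on the closed ball, and put $w_*=\max_{|z|=1}w(z)$. Then*
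$$R_N=\Big\{\frac{k-1}{k+1}\,\frac{w_*}e+\mathrm o(1)\Big\}\frac{\log N}N.$$

*Proof.* Put $M=N^{(k-1)/(k+1)}$ and $\bar S=\min(N,1/d)$. Since $d(z)\asymp(1-|z|)^{(k+1)/2}$, we have $\int\bar S\,\mathrm dP\le CM$. By (9), $\eta_\theta\le(1+\lambda)\bar S/N$. For $a=(1+\bar S/M)/N$, this yields
$$\log(\eta_\theta/a)\le\lambda+\log\min(M,1/d).$$
By continuity of $w$, $\sup_zw(z)\log\min\{M,1/d(z)\}\le\{w_*+\mathrm o(1)\}\log M$. Now (4) and Theorem 3.1 give the upper bound.

For the lower bound, fix $0<w_1<w_*$. For large $N$, the caps of probability $1/N$ on which $w>w_1$ cover a set of probability at least $c'N^{-2/(k+1)}$, where $c'>0$ does not depend on $N$. The indicator of each cap is almost everywhere a limit of functions $\eta_\theta$. Hence $K_N(r)\ge c'Me^{-r/v}$ with $Nv=w_1(1-1/N)^N$. Apply Theorem 3.3, and let $w_1\uparrow w_*$. □

In particular, for fixed $k\ge2$, the factor $\log N$ in the bound of Qian, Rakhlin, and Zhivotovskiy (2024) is needed even for a well-specified model with a known uniform design.

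**Remark 4.1.** Requiring a unique maximum point of the trace does not restore the order $1/N$. Take $Q=P$, and append to the target an independent $\mathrm N(f(\theta),1)$ variable. The minimax risk cannot decrease, and the trace becomes $k+1+\nabla f^\top(g^X)^{-1}\nabla f$.

Choose linear coordinates $u$ in which $g^X(0)$ is the identity. Let $f(u)=\delta f_0(u/\delta)$, where $f_0$ is $u^1e^{-|u|^2}$ smoothly cut off far from the origin. The function $|\nabla f_0|^2$ has a unique, nondegenerate maximum point. As $\delta\to0$, the rescaled trace converges in $C^2$ to $k+1+|\nabla f_0|^2$. So for small $\delta$, the trace also has a unique, nondegenerate maximum point.

## 5 Application to Gaussian covariate shift

In this section, $P=\mathrm N(0,I)$ and $Q=\mathrm N(\mu,s^2I)$, and constants may depend on $k$, $\mu$, and $s$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Put
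$$\gamma=s^{-2},\qquad\psi(\varepsilon)=\bar\Phi\Big(\frac{\bar\Phi^{-1}(\varepsilon)-|\mu|}s\Big),\qquad q_N=\psi(1/N)=N^{-\gamma+\mathrm o(1)}.$$
Thus $\psi(\varepsilon)$ is the largest $Q$-probability of a half-space whose $P$-probability is $\varepsilon$.

**Theorem 5.1.** *Let $k\ge2$. If $0<s<1$, then $R_N\asymp1/N$. If $s\ge1$, then*
$$R_N\sim\kappa\,(\gamma/e)^\gamma\,q_N\log\log N,\qquad\kappa=\begin{cases}k/2&\text{if }\mu=0,\ s=1,\\(k-1)/2&\text{if }\mu=0,\ s>1,\\(k-1)/4&\text{if }\mu\ne0.\end{cases}$$
*In the last two cases, $T=\infty$.*

*Proof.* Let $w=\mathrm dQ/\mathrm dP$, and note that $d(z)=\bar\Phi(|z|)$. If $s<1$, then $w\{1+\log(1/d)\}$ is bounded. By (9) and (4) with $a=1/N$, we get $R_N^0=\mathrm O(1/N)$. Theorem 3.1 then gives $R_N\asymp1/N$.

*The envelope.* Let $\varepsilon$ be small, $L=\bar\Phi^{-1}(\varepsilon)$, and $t=|z|<L$. Since $\bar\Phi(t)e^{t^2/2}$ decreases, $\log(d(z)/\varepsilon)\ge L(L-t)/2$. Apply Lemma 4.1 with $\xi=z$ and
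$$V=\{x:|x|\le1,\ |z^\top x|\le\max(1,L(L-t)/2)\}.$$
This gives
$$S_\varepsilon(z)\varphi(t)\le C\varepsilon\max\big\{1,\min\big(L,(L-t)^{-1}\big)\big\}.\tag{10}$$

For $\varepsilon=1/N$, integrate (10) in polar coordinates and use $S_\varepsilon\le1$ for $t\ge L$. We obtain $M_N\le C(\log N)^{k/2}$. Conversely, the parameter with $\beta=z$ and $\alpha=-|z|^2/2-\log N$ has $m\le1/N$. So $NS_{1/N}(z)\ge e^{|z|^2/2}/2$ for $|z|^2\le2\log N$, and $M_N\asymp(\log N)^{k/2}$. Theorem 4.1(i) settles the case $Q=P$.

From now on, $s\ge1$ and $Q\ne P$.

*The weight $v_N^*$.* We have $\psi'(\bar\Phi(t))=g(t)$, where
$$g(t)=\frac{\varphi((t-|\mu|)/s)}{s\varphi(t)},\qquad(\log g)'(t)=(1-\gamma)t+\gamma|\mu|.$$
Thus $\psi$ is concave on $[0,1/2]$ and $\psi'(0+)=\infty$. In particular, $Nq_N\to\infty$, so $T=\infty$ by (7).

The tangent to $\psi$ at a sufficiently small point lies above $\psi$ on all of $[0,1]$. Each $\eta_\theta$ is a mixture of the indicators of its superlevel sets, which are half-spaces or trivial. Hence $b(\theta)\le\psi(m(\theta))$ when $m(\theta)$ is small.

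Mills' ratio gives $\psi(\lambda/N)/q_N\to\lambda^\gamma$, uniformly for bounded $\lambda$. Concavity gives $\psi(\lambda/N)\le\lambda q_N$ for $1\le\lambda\le N/2$. Therefore
$$v_N^*\le\{1+\mathrm o(1)\}\,q_N\max_\lambda\lambda^\gamma e^{-\lambda}=\{1+\mathrm o(1)\}(\gamma/e)^\gamma q_N.\tag{11}$$

*The modulus.* By (3), $q_N\le C\omega_N$. We show that $\omega_N\le Cq_N$. Let $h_P^2(\theta,\theta')\le1/N$, with $m(\theta)\le1/2$. If $m(\theta)\le C/N$, the same holds for $\theta'$ with a larger constant, and $h_Q^2\le2b(\theta)+2b(\theta')\le Cq_N$.

Otherwise, choose $r>1$ with $r(1-\gamma)<1$, and apply Lemma A3(i) with $\delta$ small enough in terms of $r$. Let $\theta_0$ and $\nu$ be as in that lemma. Hölder's inequality and the exponential bound (L1) of the Appendix give
$$h_Q^2(\theta,\theta')\le\frac CN\Big(\int w^r\,\mathrm d\nu\Big)^{1/r}.$$
Under $\nu$, the coordinate $t$ along the slope of $\theta_0$ has density at most $N\varphi$. The other coordinates are independent standard normal variables. The ratio $w$ factorizes accordingly. Its first factor is at most $Cg(|t|)$, and the other factor has a bounded $r$th moment. With $L=\bar\Phi^{-1}(1/N)$, it follows that
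$$\int w^r\,\mathrm d\nu\le Cg(L)^r+CN\int_L^\infty g^r\varphi\,\mathrm dt\le Cg(L)^r,$$
because $\{\log(g^r\varphi)\}'\le-cL$ on $[L,\infty)$. By concavity, $g(L)/N\le q_N$. Thus $\omega_N\asymp q_N$.

*The upper bound.* Under $Q$, the density of $|z|$ at $t$ is at most $C(1+t)^{2\kappa}g(t)\varphi(t)$. For $\mu\neq0$, this uses the fact that the integral of $\exp\{-\gamma t(|\mu|-\mu^\top n)\}$ over unit vectors $n$ is $\mathrm O(t^{-(k-1)/2})$. Also, $g(t)\le Cg(L)e^{-c(L-t)}$ for $0\le t\le L$. So (10) gives, for small $\varepsilon$ and $L=\bar\Phi^{-1}(\varepsilon)$,
$$\int S_\varepsilon\,\mathrm dQ\le CL^{2\kappa}\{\varepsilon g(L)\log L+\psi(\varepsilon)\}\le CL^{2\kappa}(\log L)\,\psi(\varepsilon).$$
Hence (5) holds with a constant $B$ and $M=(\log N)^\kappa\log\log N$. Now (6) and (11) give the upper bound.

*The lower bound.* Put $L=\bar\Phi^{-1}(\gamma/N)$, and consider the half-spaces $\{n^\top z>L\}$. If $\mu=0$, allow all unit vectors $n$. Otherwise, allow those within $(L\log L)^{-1/2}$ of $\mu/|\mu|$. Uniformly in the allowed $n$, the half-space has $Q$-probability $\{1+\mathrm o(1)\}\gamma^\gamma q_N$.

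Under $Q$ conditioned on this half-space, both $(n^\top z)^2-L^2$ and the component of $z$ orthogonal to $n$ are bounded in probability. So the set
$$B_n=\{n^\top z>L,\ |z|^2\le L^2+\log L\}$$
has conditional probability $1-\mathrm o(1)$. Points of $B_n$ make an angle of at most $C\sqrt{\log L}/L$ with $n$. We can therefore choose $J=L^{2\kappa-\mathrm o(1)}$ allowed directions whose sets $B_n$ are disjoint.

For any $F$, one of these sets has $F(B_n)\le1/J$. For this $n$ and every $\theta$,
$$D(Q_\theta,F)\ge Q_\theta(B_n)\log J-\log2.$$
Take $\theta(z)=u(n^\top z-L)$ and let $u\to\infty$. We get
$$R_N^0\ge\{1-\mathrm o(1)\}e^{-\gamma}\gamma^\gamma q_N\cdot2\kappa\log L.$$
Since $2\log L\sim\log\log N$ and $\omega_N\le Cq_N$, Theorem 3.1 completes the proof. □

## 6 Discussion

In logistic regression with log-concave data covariates, the trace is finite exactly when $\omega_N=\mathrm O(1/N)$. The minimax risk contains the further term $R_N^0$, which comes from samples with only one kind of response.

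Section 4 does not contradict the fixed-parameter expansions of Yano and Komaki (2014). It shows that their assumptions on the trace are not enough to make even the leading order uniform on a noncompact parameter space, whatever the prior. Section 5 shows that minimaxity can remain informative when the trace diverges. It also shows that a shift can improve the order of the risk, since any Gaussian contraction $s<1$ removes the factor $\log\log N$.

Our remainder constants depend on $k$ and are not explicit. For general $Q$, the quantity $R_N^0$ remains a variational expression. The predictor used for the upper bounds is neither Bayesian nor practical, and it would be useful to find an explicit prior that attains them.

## Appendix

We prove the lemmas used above. The first two show that one success locates $P_\theta$. The next two control Hellinger neighborhoods. The fifth constructs the predictor for samples containing both responses, and the sixth verifies (5).

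Let $\nu$ be a log-concave density with mean $\bar z$ and covariance $\Sigma$, taken upper semicontinuous. Put
$$\langle z\rangle=\{1+(z-\bar z)^\top\Sigma^{-1}(z-\bar z)\}^{1/2},$$
and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Affine functions satisfy $|f(z)|\le\|f\|\langle z\rangle$. We use three standard facts.

- **(L1)** $\nu(z)\le C(\det\Sigma)^{-1/2}e^{-c\langle z\rangle}$ (Kim and Samworth, 2016).
- **(L2)** $\nu(|f|\le u\|f\|)\le Cu$ for affine $f\ne0$ and $u>0$. This follows from (L1) in dimension one.
- **(L3)** The log-concave densities with mean $0$ and covariance $I$ form a compact subset of $L^1$. This follows from (L1), because weak convergence of log-concave densities to a nondegenerate limit implies convergence in $L^1$ to a log-concave density (Cule and Samworth, 2010).

We also use two general results.

- **(E1)** Let $\mathcal F$ consist of functions $\chi\circ f-f_0$, where $\chi$ is a fixed monotone function, $f_0$ is fixed, and $f$ belongs to a vector space of dimension $k+1$. Suppose that $\sup_{\mathcal F}|\cdot|$ has $L^2$ norm at most $A$. Then, for $0<u\le1$, $\mathcal F$ is covered by $(C/u)^C$ balls of $L^2$ radius $uA$ centered in $\mathcal F$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).
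- **(E2)** Suppose that every Hellinger ball in a family of distributions is covered by $e^J$ balls of half the radius, where $J\ge1$. Then some estimator based on $n$ independent observations has Hellinger error $h$ with $\Pr\{nh^2>C(J+t)\}\le e^{-t}$, for every member of the family and every $t\ge0$ (Le Cam, 1973; Birgé, 2006).

Since $\sigma$ is log-concave, $P_\theta$ has a log-concave density $p_\theta$. Let $\Sigma_\theta$ be its covariance, and let $\mathcal E_\theta=\{u:u^\top\Sigma_\theta^{-1}u\le1\}$. For $t\ge1$, we call $z$ *$t$-central for $\theta$* if
$$p_\theta\ge e^{-t}(\det\Sigma_\theta)^{-1/2}\quad\text{on }z+e^{-t}\mathcal E_\theta.$$
Put $G(\theta)=\int\eta_\theta(z)\binom1z\binom1z^{\!\top}\mathrm dP(z)$. Let $\rho(\theta,\theta')$ be the least $t\ge0$ such that
$$e^{-t}G(\theta)\preceq G(\theta')\preceq e^tG(\theta).$$
This is a pseudometric, and $|\log\{m(\theta)/m(\theta')\}|\le\rho(\theta,\theta')$.

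**Lemma A1.** *Let $j\ge1$ and $\mathcal V=\{\theta:\rho(\theta,\vartheta)\le j\}$.*

*(i) $\int\sup_{\mathcal V}\eta_\theta\,\mathrm dP\le e^{Cj}m(\vartheta)$.*

*(ii) A $1$-separated subset of $\mathcal V$ has at most $e^{Cj}$ elements.*

*Proof.* The matrix $G(\theta)/m(\theta)$ has determinant $\det\Sigma_\theta$. The quadratic form of its inverse at $\binom1z$ is $\langle z\rangle_\theta^2$, where the subscript refers to $P_\theta$. So (L1) gives, on $\mathcal V$,
$$\eta_\theta p=m(\theta)p_\theta\le e^{Cj}m(\vartheta)(\det\Sigma_\vartheta)^{-1/2}\exp(-ce^{-j}\langle z\rangle_\vartheta).$$
Integration proves (i).

For (ii), normalize $G(\vartheta)$ to the identity by a congruence. The matrices $G(\theta)$ then have spectra in $[e^{-j},e^j]$, and $1$-separated ones differ by at least $e^{-j}/2$ in operator norm. A volume comparison finishes the proof. □

**Lemma A2.** *(i) The points that are not $t$-central for $\theta$ have $P_\theta$-probability at most $Ce^{-t/2}$.*

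*(ii) If some point is $t$-central for both $\theta$ and $\theta'$, and $|\log\{m(\theta)/m(\theta')\}|\le2t$, then $\rho(\theta,\theta')\le Ct$.*

*Proof.* (i) Normalize $P_\theta$ to mean $0$ and covariance $I$. By (L1), the convex set $\{p_\theta\ge e^{-t}\}$ lies in a ball of radius $Ct$, and its complement has probability at most $Ce^{-t/2}$. Its inner boundary layer of width $e^{-t}$ has volume at most $Ct^{k-1}e^{-t}$. Since $p_\theta\le C$, the claim follows.

(ii) Move the common central point to the origin. Primes refer to $\theta'$, and $\approx$ and $\gtrsim$ allow factors $e^{Ct}$. Put
$$A=\max(-\alpha,0),\qquad A'=\max(-\alpha',0),\qquad\Gamma=\max(A-A',0).$$
Centrality and (L1) give $p_\theta(0)\approx1/|\mathcal E|$, so $m\approx p(0)e^{-A}|\mathcal E|$. The same holds for $\theta'$. Hence
$$e^{A-A'}\approx|\mathcal E|/|\mathcal E'|.\tag{12}$$

The function $\ell(u)=\min(\alpha+\beta^\top u,0)-\min(\alpha,0)$ differs from $\log\{\eta_\theta(u)/\eta_\theta(0)\}$ by at most $\log2$. For $u\in e^{-t}\mathcal E$, we have $p_\theta(\pm u)\gtrsim p_\theta(0)$, while $p(u)p(-u)\le p(0)^2$. Therefore
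$$-\max(|\beta^\top u|-|\alpha|,0)=\ell(u)+\ell(-u)\ge-Ct.\tag{13}$$

Now let $u\in e^{-t}(1+\Gamma)^{-1}\mathcal E$. We claim that $\ell'(\pm u)\ge\ell(\pm u)-Ct$ for one of the two signs.

If $\alpha\ge0$, then $\ell\le0$, and the sign with $\pm\beta'^\top u\ge0$ works. If $\alpha<0$, we may assume $x=\beta^\top u\ge0$. Applying (13) to $(1+\Gamma)u$ gives
$$x\le\frac{A+Ct}{1+\Gamma}\le A'+1+Ct.$$
When $\beta'^\top u\le x$, we have $\ell'(-u)\ge-x=\ell(-u)$. When $\beta'^\top u>x$, we have $\ell'(u)\ge\min(x,A')\ge\ell(u)-Ct$. This proves the claim.

For the sign just found,
$$\frac{p_{\theta'}(\pm u)}{p_{\theta'}(0)}\gtrsim\frac{p_\theta(\pm u)}{p_\theta(0)}\gtrsim1.$$
By (L1), both $0$ and this point lie in $\bar z'+Ct\mathcal E'$, so $u\in Ct\mathcal E'$. Thus $\mathcal E\subset e^{Ct}(1+\Gamma)\mathcal E'$. By (12), $e^\Gamma\le e^{Ct}(1+\Gamma)^k$, and so $\Gamma\le Ct$. It follows that $\mathcal E\subset e^{Ct}\mathcal E'$, and by symmetry $\mathcal E'\subset e^{Ct}\mathcal E$.

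Finally, $\bar z\in Ct\mathcal E$ implies that, for affine $f$,
$$\int f^2\,\mathrm dP_\theta\approx f(0)^2+\sup_{\mathcal E}|f-f(0)|^2.$$
The same holds for $\theta'$. Together with $m\approx m'$, this gives $\rho(\theta,\theta')\le Ct$. □

For the next lemma, put $I(\theta)=\int\sigma'(\theta(z))\,\mathrm dP(z)$.

**Lemma A3.** *Let $\delta>0$ be sufficiently small in terms of $k$, and let constants depend also on $\delta$. Suppose that $0<\varepsilon\le c\min\{m(\theta),1-m(\theta)\}$, and put $\mathcal U=\{\theta':h_P^2(\theta,\theta')\le\varepsilon\}$.*

*(i) There is $\theta_0$ with $I(\theta_0)\ge\varepsilon$ such that, for $\theta'\in\mathcal U$,*
$$H(\theta,\theta')\le C\frac{\varepsilon}{I(\theta_0)}\sigma'(\theta_0)e^{\delta\langle z\rangle}.\tag{14}$$
*Here $\langle z\rangle$ refers to the log-concave distribution $\nu=\sigma'(\theta_0)P/I(\theta_0)$.*

*(ii) $\int\sup_{\mathcal U}H(\theta,\theta')\,\mathrm dQ\le C\omega(\varepsilon)$.*

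*(iii) $h_Q^2(\theta,\theta')\le CT\varepsilon$ for $\theta'\in\mathcal U$.*

Outside Section 5, we use a fixed $\delta$ depending only on $k$.

*Proof.* Put $\delta_1=\delta/(2\sqrt{k+1})$. Let $c_1\le1$ be a small constant, specified below, and take $c=c_1/12$ in the hypothesis. Norms and cubes refer to orthonormal coordinates for the affine functions in $L^2(\nu)$. In each of two cases, we construct a set $\mathcal W\supset\mathcal U$ on which (14) holds.

*Case 1: $\varepsilon\le c_1I(\theta)$.* Take $\theta_0=\theta$. If $\theta+\Delta\in\mathcal U$, then (1) and (L2) give $I(\theta)\min(\|\Delta\|^2,1)\le C\varepsilon$. For small $c_1$, this implies
$$\|\Delta\|^2\le C\varepsilon/I(\theta)\le\delta_1^2.$$
Let $\Pi$ be the cube circumscribed about the ball of radius $\{C\varepsilon/I(\theta)\}^{1/2}$, and put $\mathcal W=\theta+\Pi$. On $\Pi$ we have $|\Delta|\le\delta\langle z\rangle/2$. So (1) gives (14) on $\mathcal W$.

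*Case 2: $\varepsilon>c_1I(\theta)$.* Put $I_0=\varepsilon/c_1\le\min(m,1-m)/12$. Since $I(0)=1/4$, we can write $\theta=r\theta_0$ with $r>1$ and $I(\theta_0)=I_0$.

Let $U=\theta_0(Z)$ with $Z\sim P$. For $u\le1$ we have $\sigma(ru)\le6\sigma'(u)$, and for $|u|\le1$ we have $1\le6\sigma'(u)$. Using also the symmetric inequality, we find
$$\min\{\Pr(U>1),\Pr(U<-1)\}\ge6I_0\ge\Pr(|U|\le1).$$
The sequence $a_j=\Pr(j<U\le j+1)$ is log-concave. The display therefore forces $a_1\ge a_0/2$ and $a_{-2}\ge a_{-1}/2$. Since the ratios $a_{j+1}/a_j$ decrease, it follows that $a_j\le2^{|j|}a_0$ for all $j$, and that $a_{-2}\ge a_0/4$. As $\sigma'(u)\le e^{-|u|}$ and $2<e$, we obtain $I_0\asymp a_0$ and
$$\|\theta_0\|\le C_2,\qquad\nu(\theta_0>1)\ge c_2,\qquad\nu(\theta_0<-1)\ge c_2,\tag{15}$$
with absolute constants $c_2$ and $C_2$.

For $\theta'\in\mathcal U$, we have $\int H(r\theta_0,\theta')\,\mathrm d\nu\le\varepsilon/I_0=c_1$. We claim that, for small $c_1$, this inequality and (15) imply
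$$\theta'=r'(\theta_0+\Delta)\quad\text{with }r'\ge1,\ \|\Delta\|\le\delta_1.\tag{16}$$
Otherwise, there are counterexamples with $c_1\to0$. Normalize each $\nu$ to mean $0$ and covariance $I$. Write $\theta'=\tilde rf$ with $\tilde r\ge0$ and $\|f\|=\|\theta_0\|$. By (L3), we may pass to a subsequence along which $\nu$, $\theta_0$, $f$, $r\in[1,\infty]$, and $\tilde r\in[0,\infty]$ converge.

In the limit, $\sigma(r\theta_0)=\sigma(\tilde rf)$ holds $\nu$-almost everywhere, where $\sigma(\infty f)$ means $1\{f>0\}$. By (15), the hyperplane $\{\theta_0=0\}$ cuts the interior of the convex support of $\nu$. Whether $r$ is finite or infinite, it follows that $f=\theta_0$ and $\tilde r=r\ge1$. Thus $\theta'/\max(\tilde r,1)-\theta_0\to0$ along the subsequence. This contradiction proves (16).

Let $\Pi$ be the cube circumscribed about the ball of radius $\delta_1$, and put $\mathcal W=\{r'(\theta_0+\Delta):r'\ge1,\ \Delta\in\Pi\}$. Let $\theta'\in\mathcal W$. Where $\theta_0\le0$, both $\eta_\theta$ and $\eta_{\theta'}$ are at most $e^{-|\theta_0|+|\Delta|}$. Where $\theta_0\ge0$, the same holds for their complements. So (1) gives $H(\theta,\theta')\le8\sigma'(\theta_0)e^{|\Delta|}$. This is (14) on $\mathcal W$, and (i) is proved.

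(ii) By (14) and (L1), every $\theta'\in\mathcal W$ has $h_P^2(\theta,\theta')\le C\varepsilon$. By (2), it has $h_Q^2(\theta,\theta')\le C\omega(\varepsilon)$.

At each $z$, the value of $H$ increases as $\theta'(z)$ moves away from $\theta(z)$. So its supremum over $\mathcal W$ is reached with $\Delta$ a vertex of $\Pi$ and, in Case 2, with $r'=1$ or $r'\to\infty$. Summing over these at most $2^{k+2}$ choices proves (ii).

(iii) The distance $h_Q$ is at most $\sqrt T/2$ times the $g^X$-length of any connecting path. The segment from $\theta_0$ to $\theta_0+\Delta$ has squared speed at most
$$I(\theta_0)\int\Delta^2e^{|\Delta|}\,\mathrm d\nu\le C\varepsilon.$$
This settles Case 1.

In Case 2, we also travel along the rays $\{uf:u\ge1\}$ for $f=\theta_0$ and $f=\theta_0+\Delta$. By (15), $c\le\|f\|\le C$ when $\delta$ is small. By the Cauchy–Schwarz inequality, (L1), and (L2), the squared speed is
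$$\int\sigma'(uf)f^2\,\mathrm dP\le4I_0\int f^2e^{-(u-1)|f|+|\Delta|}\,\mathrm d\nu\le CI_0\Big(\int f^4e^{-2(u-1)|f|}\,\mathrm d\nu\Big)^{1/2}\le CI_0u^{-5/2}.$$
Each ray therefore has length at most $C\sqrt\varepsilon$. □

For $j\ge1$, put $\mathcal B(\vartheta,j)=\{\theta:\rho(\theta,\vartheta)\le j,\ m(\theta)\le1/2\}$.

**Lemma A4.** *Let $\theta\in\mathcal B=\mathcal B(\vartheta,j)$, $\varepsilon>0$, and $\mathcal U=\{\theta'\in\mathcal B:h_P^2(\theta,\theta')\le\varepsilon\}$.*

*(i) For $0<u\le1$, the set $\mathcal U$ is covered by $(e^j/u)^C$ balls of squared $h_P$-radius $u\varepsilon$ centered in $\mathcal U$.*

*(ii) $\int\sup_{\mathcal U}H(\theta,\theta')\,\mathrm dQ\le e^{Cj}\omega(\varepsilon)$.*

*(iii) $\int\sup_{\mathcal B}\eta_{\theta'}\,\mathrm dQ\le e^{Cj}\omega(m(\theta))$.*

*Proof.* Let $c$ be the constant in the hypothesis of Lemma A3. We first note that $\int\sup_{\mathcal U}H\,\mathrm dP\le e^{Cj}\varepsilon$. For $\varepsilon\le cm(\theta)$, this follows from (14). Otherwise, it follows from $H\le2\sup_{\mathcal B}\eta_{\theta'}$ and Lemma A1(i). Now apply (E1) to the functions
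$$(z,x)\mapsto\sqrt{\sigma((2x-1)\theta'(z))}-\sqrt{\sigma((2x-1)\theta(z))},\qquad\theta'\in\mathcal U,$$
under the product of $P$ and counting measure on $\{0,1\}$. This proves (i).

For $\varepsilon\le cm(\theta)$, part (ii) follows from Lemma A3(ii). Suppose that $\varepsilon>cm(\theta)$. Every $\theta'\in\mathcal B$ satisfies
$$h_P^2(\theta,\theta')\le4e^{2j}m(\theta),\qquad m(\theta')\ge e^{-2j}m(\theta).$$
By (i), $\mathcal B$ is covered by $e^{Cj}$ balls of squared radius $ce^{-2j}m(\theta)$ with centers $\theta_i\in\mathcal B$. Lemma A3(ii) applies to each ball. Use $H(\theta,\theta')\le2H(\theta,\theta_i)+2H(\theta_i,\theta')$, sum over the balls, and apply (2). This proves (ii).

Part (iii) follows from $\eta_{\theta'}\le2\eta_\theta+2H(\theta,\theta')$, from (ii) with $\varepsilon=4e^{2j}m(\theta)$, and from (2) and (3). □

**Lemma A5.** *Let $\mathcal M$ be the event that the data contain both responses. There is a predictor such that, for every $\theta$,*
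$$\mathrm E_\theta\Big[1_{\mathcal M}\int D(\eta_\theta,\hat\eta)\,\mathrm dQ\Big]\le C\omega_N.$$

*Proof.* By Fatou's lemma, it suffices to treat rational $\theta$. We restrict all parameter sets to rational points and make all choices according to a fixed enumeration. This ensures measurability.

First, we localize the parameter. Let $\tau_1$ and $\tau_0$ be the indices of the first success and the first failure. Call $\theta$ *$i$-compatible* in either of the following cases:

- $m(\theta)\le1/2$, $\tau_1m(\theta)\ge e^{-i}$, and $z_{\tau_1}$ is $i$-central for $\theta$;
- $m(-\theta)\le1/2$, $\tau_0m(-\theta)\ge e^{-i}$, and $z_{\tau_0}$ is $i$-central for $-\theta$.

For integers $i\ge1$, let $\mathcal A_i$ be the set of $i$-compatible parameters with $\tau_1m(\theta)\le i$ and $\tau_0m(-\theta)\le i$. These sets increase with $i$.

In an infinite sequence of observations, $\tau_1$ and $\tau_0$ are geometric, $z_{\tau_1}\sim P_\theta$, and $z_{\tau_0}\sim P_{-\theta}$. So Lemma A2(i) gives
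$$\Pr\nolimits_\theta(\mathcal M,\ \theta\notin\mathcal A_i)\le Ce^{-i/2}.$$
By Lemma A2(ii), we can choose $\vartheta_i$ and $\vartheta_i'$, depending only on $\tau_0$, $\tau_1$, $z_{\tau_0}$, and $z_{\tau_1}$, such that
$$\mathcal A_i\subset\mathcal B(\vartheta_i,Ci)\cup\{-\mathcal B(\vartheta_i',Ci)\}.\tag{17}$$

Second, we construct increasing sets $\mathcal C_i\subset\mathcal A_i$ such that
$$\sup_{\theta',\theta''\in\mathcal C_i}h_P^2(\theta',\theta'')\le\frac{Ci}N,\qquad\Pr\nolimits_\theta(\mathcal M,\ \theta\notin\mathcal C_i)\le Ce^{-i/2}.\tag{18}$$
If $\tau_1>N/2$, every member of $\mathcal A_i$ has $m\le2i/N$. By (1), we may take $\mathcal C_i=\mathcal A_i$. The case $\tau_0>N/2$ is symmetric.

Otherwise, the last $\lceil N/2\rceil$ observations are independent of the sets in (17). By Lemma A4(i), the right side of (17) satisfies (E2) with $J=Ci$. Let $\hat\theta_i$ be the resulting estimator based on these observations, and put
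$$\mathcal C_i=\{\theta'\in\mathcal A_i:Nh_P^2(\theta',\hat\theta_l)\le C_3l\ \text{ for all }l\ge i\}.$$
For large $C_3$, a true parameter in $\mathcal A_i$ is excluded with conditional probability at most $\sum_{l\ge i}e^{-l}$. This proves (18).

Third, we smooth an estimator. Choose $\hat\theta$ in the first nonempty $\mathcal C_i$, which exists almost surely on $\mathcal M$. Put $H_i=\sup_{\theta'\in\mathcal C_i}H(\hat\theta,\theta')$, with $H_i=0$ if $\mathcal C_i$ is empty. Apply Lemma A4(ii) about one member of $\mathcal C_i$ in each of the two sets in (17). By (18), (2), and the triangle inequality, $\int H_i\,\mathrm dQ\le e^{Ci}\omega_N$. Hence, for large $C_4$, the function
$$a=\omega_N+\sum_ie^{-C_4i}H_i$$
satisfies $\int a\,\mathrm dQ\le2\omega_N$. We predict $\hat\eta=(\eta_{\hat\theta}+a)/(1+2a)$.

Let $H=H(\theta,\hat\theta)$ and $\Psi(u,v)=u\log(u/v)-u+v$. The divergence $D(\eta_\theta,\hat\eta)$ is at most the sum of $\Psi$ over the two pairs $(\eta_\theta,\eta_{\hat\theta}+a)$ and $(1-\eta_\theta,1-\eta_{\hat\theta}+a)$. Each pair $(u,v)$ satisfies
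$$(\sqrt u-\sqrt v)^2\le2H+2a,\qquad u/v\le2+2H/a.$$
Since $\Psi(u,v)\le C(\sqrt u-\sqrt v)^2\log(e+u/v)$, we obtain
$$D(\eta_\theta,\hat\eta)\le C\{a+H\log(e+H/a)\}.$$

If $\theta\in\mathcal C_i$, then $H/a\le e^{C_4i}$, and $\int H\,\mathrm dQ\le Ci^2\omega_N$ by (18) and (2). So the loss is at most $Ci^3\omega_N$. By (18), the least such $i$ has a bounded third moment on $\mathcal M$. □

**Lemma A6.** *For $N\ge4$ and integers $1\le j\le\sqrt N$, we have $\int S_{j/N}\,\mathrm dQ\le e^{Cj}M_N\omega_N$.*

*Proof.* Let $\theta_1,\dots,\theta_J$ be $1$-separated for $\rho$, with $m(\theta_i)=1/N$. By Lemma A2(i), there is a constant $t_0$ such that the $t_0$-central set of each $\theta_i$ has $P_{\theta_i}$-probability at least $1/2$. By Lemmas A2(ii) and A1(ii), no point belongs to more than $C$ of these sets. Integrating $S_{1/N}\ge\eta_{\theta_i}$ over them gives $J\le CM_N$. We may thus take the family to be maximal.

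Let $m(\theta)=j/N$, and lower the intercept to obtain $\theta'$ with $m(\theta')=1/N$. Then $G(\theta')\preceq G(\theta)$ and $P_{\theta'}\le jP_\theta$. By (L2), every affine $f$ satisfies
$$\int f^2\,\mathrm dP_{\theta'}\ge cj^{-2}\int f^2\,\mathrm dP_\theta.$$
Hence $\rho(\theta,\theta')\le Cj$. Since $j/N\le1/2$, the parameter $\theta$ belongs to some $\mathcal B(\theta_i,Cj)$. Summing Lemma A4(iii) over $i$ completes the proof. □
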